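# An Elementary Proof of the Weighted Bootstrap Central Limit Theorem for the $L_p$ Norms of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Mojirsheibani (2015) used a Komlós-Major-Tusnády type approximation to show that the weighted bootstrap $L_p$ statistic of a kernel density estimator $f_n$, integrated against $f_n$, is asymptotically normal for $1\le p<\infty$. We derive their theorem directly from Lyapunov's central limit theorem by conditioning on the data. The argument also gives the conditional form of the result. It needs only a bounded kernel with compact support, a Lipschitz density (finitely many jumps are allowed), i.i.d. weights with unit variance and finite moments of all orders, and bandwidths with $h_n\to0$ and $nh_n^2\to\infty$.

**Keywords** Kernel density estimator, weighted bootstrap, conditional CLT, blocking, convexity.

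## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on the real line. Given a kernel $K$ and a bandwidth $h_n$, the kernel estimator of $f$ and its $L_p$ error are

$$f_n(t)=(nh_n)^{-1}\sum_{i=1}^nK((t-X_i)/h_n),\qquad I_n(p)=\int|f_n(t)-f(t)|^pf(t)\,dt,\quad 1\le p<\infty .$$

Asymptotic normality of such errors goes back to Bickel and Rosenblatt (1973) for $p=2$ and to Csörgő and Horváth (1988) for general $p$. A second approach, Poissonization, was introduced by Horváth (1991) and developed by Beirlant and Mason (1995) and Giné et al. (2003). There the sample size is made Poisson, so that distant values of the estimator become independent, and a separate argument returns to a fixed sample size. Lee et al. (2018) use this method to justify Efron's bootstrap for one-sided $L_p$ statistics.

Liu and Mojirsheibani (2015) proved a central limit theorem for a weighted bootstrap version of $I_n(p)$. Their proof replaces the bootstrap empirical process by Brownian bridges, using the strong approximation of Horváth et al. (2000), which builds on Komlós et al. (1975). It then invokes the central limit theorem of Csörgő and Horváth (1988) for the $L_p$ norm of a smoothed Brownian bridge. Three further lemmas control the errors. We know of no other proof, and the two-sample extension of Mojirsheibani and Pouliot (2017) uses the same approximation.

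The proof below uses neither of these two theorems, and no Poissonization. Given the data, the bootstrap process already has finite-range dependence, apart from one term that comes from the average of the weights. Convexity removes that term, and the only limit theorem needed is Lyapunov's. Section 2 states the result, Section 3 illustrates its scope, and Section 4 contains the whole proof.

## 2 Main results

The weighted bootstrap replaces the multinomial counts of Efron (1979) by other random weights; see Rubin (1981) and Mason and Newton (1992). Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. with variance 1 and independent of the data. With $\bar\epsilon=n^{-1}\sum_{i\le n}\epsilon_i$, put

$$f^{(w)}_{nn}(t)=(nh_n)^{-1}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K((t-X_i)/h_n),\qquad I^{(w)}_{nn}(p)=\int|f^{(w)}_{nn}(t)-f_n(t)|^pf_n(t)\,dt .$$

We work under three conditions.

**Condition $(\mathcal K_0)$** The kernel is bounded and measurable, vanishes outside a finite interval $(-a,a)$, and satisfies $\int K=1$.

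**Condition $(\mathcal F_0)$** The real line is a finite union of intervals on each of which $f$ is Lipschitz. (Being integrable, $f$ is then bounded.)

**Condition $(\mathcal M_0)$** All moments of $\epsilon_1$ are finite.

Let $\kappa=\int K^2$ and $r(u)=\kappa^{-1}\int K(x)K(x+u)\,dx$. Let $(N,N_u)$ be a standard bivariate normal pair with correlation $r(u)$, and define

$$c_p=E|N|^p,\qquad \sigma_1^2=\int\operatorname{Cov}(|N|^p,|N_u|^p)\,du,\qquad \sigma^2=\sigma_1^2\kappa^p\int f^{p+2}.$$

By Mehler's formula the covariance equals $\sum_{j\ge1}\alpha_{2j}^2r(u)^{2j}$, where the $\alpha_j$ are the normalized Hermite coefficients of the even, nonconstant function $|x|^p$. Since $r$ is continuous and $r(0)=1$, we have $\sigma^2>0$. The standardized bootstrap statistic is

$$Z_n=\frac{(nh_n)^{p/2}I^{(w)}_{nn}(p)-\hat m}{(h_n\hat\sigma^2)^{1/2}},\qquad \hat m=c_p\kappa^{p/2}\int f_n^{(p+2)/2},\qquad \hat\sigma^2=\sigma_1^2\kappa^p\int f_n^{p+2}.$$

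If $K$ takes negative values, so may $f_n$. For $y<0$ we allow any measurable real-valued definition of $y^s$ with $|y^s|\le|y|^s$. This includes the usual power when $s$ is an integer, as well as $|y|^s$ and $0$. The event $\hat\sigma^2\le0$ will have probability tending to zero, and $Z_n$ may be defined arbitrarily on it.

The main theorem of Liu and Mojirsheibani (2015, Theorem 2) is the following.

**Theorem 1** *Let $K$ be of bounded variation, continuous on a finite interval and zero outside it, with $\int K=1$ and $\int tK(t)\,dt=0$. Let $f$ have a bounded derivative and satisfy the regularity and tail condition $(\mathcal F)$ of the cited paper. Let $\epsilon_1$ have a finite moment generating function near the origin. If $nh_n^3/\log\log n\to\infty$ and $nh_n^4\to0$, then $Z_n\to^dN(0,1)$ for $1\le p<\infty$.*

These hypotheses imply those of the next theorem, without any use of $(\mathcal F)$. Thus Theorem 2 contains Theorem 1. A star on $P$, $E$, Var or Cov denotes conditioning on the data, and $\Phi$ is the standard normal distribution function.

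**Theorem 2** *Let $1\le p<\infty$, and assume $(\mathcal K_0)$, $(\mathcal F_0)$ and $(\mathcal M_0)$. If $h_n\to0$ and $nh_n^2\to\infty$, then*

$$\sup_x|P^*\{Z_n\le x\}-\Phi(x)|\to^p0 .$$

*In particular, $Z_n\to^dN(0,1)$.*

The proof starts from a decomposition. Adding a constant to the weights changes nothing, so assume $E\epsilon_1=0$. Write $h=h_n$ and $\delta=(nh)^{-1/2}$. Then

$$(nh)^{1/2}(f^{(w)}_{nn}-f_n)=Y_n-\zeta_nf_n,\qquad Y_n(t)=\delta\sum_{i=1}^n\epsilon_iK((t-X_i)/h),\qquad \zeta_n=(nh)^{1/2}\bar\epsilon, \tag{1}$$

and $E\zeta_n^2=h$. The weight $\epsilon_i$ affects $Y_n(t)$ only when $|t-X_i|<ah$. Consequently,

$$\text{given the data, the restrictions of }Y_n\text{ to sets at mutual distances}\ge2ah\text{ are independent.} \tag{2}$$

## 3 Examples

Neither example is used in the proof.

**Example 1.** Theorem 2 applies to the exponential density, to lognormal weights scaled to variance 1, and to $h_n=n^{-\beta}$ for any $0<\beta<1/2$. Theorem 1 requires $1/4<\beta<1/3$.

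**Example 2.** The factor $f_n$ in $I^{(w)}_{nn}(p)$ matters. Liu and Mojirsheibani (2015, Theorem 3) also state, without proof, a variant in which this factor is replaced by a fixed function $w$. We do not claim that variant, because as stated it can fail for heavy tails.

Take $p=1$, $w\equiv1$, $K=\mathbf 1_{(-1/2,1/2)}$, $f(t)\propto(1+t^2)^{-7/4}$ and $h=n^{-8/25}$. Use Laplace weights $\epsilon_i=V_i^{1/2}N_i'$, where the $V_i$ are Exp(1), the $N_i'$ are $N(0,1)$, and all are independent. The hypotheses of the variant hold, with $\nu=1/20$ and $\tau=2$ in their condition $(\mathcal F)$. Its conclusion would make

$$h^{-1/2}\Big(\int|Y_n-\zeta_nf_n|-c_1\int f_n^{1/2}\Big) \tag{3}$$

converge in law to $N(0,\sigma_1^2)$.

Here $\int f_n=1$ and $\operatorname{Var}^*Y_n(t)=f_n(t)$, so (2) gives $\operatorname{Var}^*\int|Y_n|\le2h$. Hence (3) equals $-h^{-1/2}H_n+O_p(1)$, where $H_n=\int(c_1f_n^{1/2}-E^*|Y_n|)$. If exactly $j$ observations lie within $h/2$ of $t$, the integrand of $H_n$ is

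$$c_1\delta\big\{j^{1/2}-E(V_1+\dots+V_j)^{1/2}\big\}.$$

By Jensen's inequality this is nonnegative, and it is a positive multiple of $\delta$ when $j=1$.

Put $\ell=(nh)^{2/7}$. For $t\in[\ell,2\ell]$ the binomial count $j$ has mean bounded away from $0$ and $\infty$, so $P\{j=1\}\ge c>0$. With probability at least $c/2$, the set of such $t$ with $j=1$ therefore has measure at least $c\ell/2$. Since $h^{-1/2}\delta\ell=n^{1/70}\to\infty$, the sequence (3) is not tight.

## 4 Proofs

**Proof of Theorem 2**

The bandwidth assumptions say that $h\to0$ and $\delta^2=o(h)$. We take $n$ so large that $h,\delta<1$. The letter $C$ denotes nonrandom constants that do not depend on $n$, $t$ or $u$. We apply Lyapunov's theorem conditionally when its hypotheses hold in probability. This is legitimate because every subsequence has a further subsequence along which they hold almost surely.

We begin with three lemmas. The first concerns only the weights.

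**Lemma 1** *Let $S=\sum_{i\le n}b_i\epsilon_i$ and $v=\sum_{i\le n}b_i^2$, where the $b_i$ are real numbers. With constants that do not depend on $n$ or the $b_i$,*

*(i) $E|S|^s\le C_sv^{s/2}$ for every $s>0$;*

*(ii) $\big|E|S|^p-c_pv^{p/2}\big|\le Cv^{(p-1)/2}\max_i|b_i|$.*

*Proof.* By scaling, assume $v=1$. For (i) it is enough to take $s$ even and expand $ES^s$. Terms in which some index occurs exactly once vanish. Each of the finitely many remaining patterns of indices contributes at most a constant times a product of sums $\sum_i|b_i|^j\le1$, with $j\ge2$.

For (ii), the odd function $\psi(x)=e^{x^2/2}\int_0^x(|y|^p-c_p)e^{-y^2/2}dy$ solves

$$\psi'(x)-x\psi(x)=|x|^p-c_p .$$

The integral over $(0,\infty)$ is zero, so for $x\ge0$ we have $\psi(x)=-\int_0^\infty\{(x+y)^p-c_p\}e^{-xy-y^2/2}dy$. Thus $|\psi(x)|\le C(1+|x|)^p$. Since $p\ge1$, the differential equation then gives $|\psi''(x)|\le C(1+|x|)^{p+2}$ for $x\ne0$, and $\psi'$ is continuous.

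Put $S_i=S-b_i\epsilon_i$. As $E[\epsilon_i\psi(S_i)]=0$,

$$E|S|^p-c_p=E[\psi'(S)-S\psi(S)]=\sum_ib_i^2\Big\{E\psi'(S)-\int_0^1E[\epsilon_i^2\psi'(S_i+\theta b_i\epsilon_i)]\,d\theta\Big\}.$$

By (i) and the bound on $\psi''$, both terms in braces are within $C|b_i|$ of $E\psi'(S_i)=E[\epsilon_i^2\psi'(S_i)]$. $\square$

The second lemma concerns only the data. Define

$$v_n(t)=\operatorname{Var}^*Y_n(t),\qquad g_n(t)=\delta^2\,\#\{i:|t-X_i|<3ah\},\qquad q_n(t)=Eg_n(t)=\int_{-3a}^{3a}f(t-hx)\,dx .$$

Then $q_n\le C$, $\int q_n=6a$, and $q_n\to6af$ almost everywhere. Since $K$ is bounded,

$$|f_n(t')|+v_n(t')\le Cg_n(t)\qquad\text{whenever }|t'-t|\le2ah. \tag{4}$$

For a bounded measurable $L$ vanishing outside $(-3a,3a)$, put $f_{n,L}(t)=\delta^2\sum_iL((t-X_i)/h)$. Its mean is $\int L(x)f(t-hx)\,dx$ and its variance is at most $C\delta^2q_n(t)$. Hence

$$f_{n,L}(t)\to^pf(t)\int L\qquad\text{at every continuity point }t\text{ of }f. \tag{5}$$

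Call a sequence of random functions $\xi_n$ *dominated* if $|\xi_n|\le C(g_n+g_n^s)$ for some $s\ge1$.

**Lemma 2** *If $\xi_n$ is dominated, then $E|\xi_n(t)|\le Cq_n(t)$, and so $\int|\xi_n|=O_p(1)$. If also $\xi_n(t)\to^p\xi(t)$ for almost every $t$, with $\xi$ nonrandom, then $E\int|\xi_n-\xi|\to0$.*

*Proof.* The count $\delta^{-2}g_n(t)$ is binomial, so its $j$th factorial moment is at most $(\delta^{-2}q_n(t))^j$. For integers $s\ge1$ this gives

$$Eg_n^s\le C\sum_{j=1}^s\delta^{2(s-j)}q_n^j\le Cq_n,$$

and the first claim follows. It also applies to $\xi_n^2$, so $\xi_n(t)$ is uniformly integrable. Thus $E|\xi_n(t)-\xi(t)|\to0$ and $|\xi(t)|\le Cf(t)$ for almost every $t$. Now apply Fatou's lemma to the nonnegative functions $C(q_n+f)-E|\xi_n-\xi|$. $\square$

**Lemma 3** *Let $\varphi$ be continuous with at most polynomial growth, and let $j\in\{1,2\}$. Put $\gamma(t)=(\kappa f(t))^{1/2}$ and $Q_n(A)=\int_A\varphi(Y_n)f_n^j$. Then*

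*(i) $E\operatorname{Var}^*Q_n(A)\le Ch\int_Aq_n$, uniformly over nonrandom Borel sets $A$;*

*(ii) $h^{-1}\operatorname{Var}^*Q_n(\mathbb R)\to^p\iint\operatorname{Cov}\{\varphi(\gamma(t)N),\varphi(\gamma(t)N_u)\}f^{2j}(t)\,dt\,du$;*

*(iii) $Q_n(\mathbb R)\to^p\int E\varphi(\gamma(t)N)\,f^j(t)\,dt$.*

*Proof.* By (2),

$$h^{-1}\operatorname{Var}^*Q_n(A)=\int_{-2a}^{2a}\int_AR_n(t,u)\,\mathbf 1_A(t+hu)\,dt\,du,$$

where

$$R_n(t,u)=\operatorname{Cov}^*\{\varphi(Y_n(t)),\varphi(Y_n(t+hu))\}\,f_n^j(t)f_n^j(t+hu).$$

By Lemma 1(i) and (4), $R_n(\cdot,u)$ is dominated, uniformly in $|u|\le2a$. Lemma 2 gives (i).

Fix $|u|\le2a$ and a continuity point $t$ of $f$. Given the data, $(Y_n(t),Y_n(t+hu))$ is a sum of independent centered vectors. Their third absolute moments add up to at most $C\delta g_n(t)=o_p(1)$. The covariance matrix of the sum converges in probability to that of $\gamma(t)(N,N_u)$, by (5) with $L=K^2$, $K(\cdot)K(\cdot+u)$ and $K^2(\cdot+u)$. Lyapunov's theorem, applied to linear combinations, gives conditional convergence in law to this possibly degenerate normal vector.

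Lemma 1(i) supplies uniform integrability, so the conditional expectations of continuous functions of polynomial growth converge in probability as well. By (5), both $f_n(t)$ and $f_n(t+hu)$ tend to $f(t)$ in probability. Therefore $R_n(t,u)$ converges in probability to the integrand in (ii). That integrand vanishes for $|u|>2a$, so Lemma 2 and bounded convergence in $u$ prove (ii).

In the same way, Lemma 2 applied to $E^*\varphi(Y_n)\,f_n^j$ shows that $E^*Q_n(\mathbb R)$ has the limit in (iii). Together with (i), this proves (iii). $\square$

**Proof of the Theorem**

Put $T_n=\int|Y_n|^pf_n$. By (1),

$$(nh)^{p/2}I^{(w)}_{nn}(p)-\hat m=(T_n-E^*T_n)+(E^*T_n-\hat m)+\Delta_n, \tag{6}$$

where $\Delta_n=\int(|Y_n-\zeta_nf_n|^p-|Y_n|^p)f_n$. We treat the three terms in order.

*Step 1: the conditional law of $h^{-1/2}(T_n-E^*T_n)$ tends to $N(0,\sigma^2)$ in probability.*

This variable equals $\int U_n$, where $U_n=h^{-1/2}(|Y_n|^p-E^*|Y_n|^p)f_n$. Its conditional variance tends to $\sigma^2$ in probability, by Lemma 3(ii).

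Cut the line into consecutive intervals of length $2ah$, and let $k=\lceil h^{-1/4}\rceil$. Let $G$ be the union of every $k$th interval. Among the $k$ possible choices of $G$, take one with $\int_Gq_n\le6a/k$. Lemma 3(i) gives

$$E\Big(\int_GU_n\Big)^2\le C/k\to0 .$$

The complement of $G$ consists of intervals $B_l$ of length less than $2ahk$, separated by gaps of length $2ah$. Given the data, the variables $\int_{B_l}U_n$ are centered and, by (2), independent. Only finitely many are nonzero. By the last display, the conditional variance of their sum still tends to $\sigma^2$ in probability. Hölder's inequality, Lemma 1(i), (4) and Lemma 2 give

$$\sum_lE^*\Big(\int_{B_l}U_n\Big)^4\le(2ahk)^3\int E^*U_n^4\le Chk^3\int g_n^{2p+4}=O_p(h^{1/4}).$$

Lyapunov's theorem completes this step.

*Step 2: $E^*T_n-\hat m=o_p(h^{1/2})$.*

The coefficients of the $\epsilon_i$ in $Y_n(t)$ are bounded by $C\delta$. By Lemma 1(ii), (4) and Lemma 2,

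$$\Big|E^*T_n-c_p\int v_n^{p/2}f_n\Big|\le C\delta\int g_n^{(p+1)/2}=O_p(\delta)=o_p(h^{1/2}).$$

For $s>0$, $x\ge0$ and real $y$ we have

$$|x^sy-y^{s+1}|\le C_s|x-y|\max(x,|y|)^s .$$

For $y\ge0$ this follows from $1-\theta^s\le\max(1,s)(1-\theta)$ on $[0,1]$, and for $y<0$ from $|y|\le|x-y|$. Taking $s=p/2$, $x=v_n/\kappa$ and $y=f_n$, we obtain

$$\Big|c_p\int v_n^{p/2}f_n-\hat m\Big|\le C\int|D_n|\,g_n^{p/2},\qquad D_n=v_n-\kappa f_n. \tag{7}$$

Here $D_n=f_{n,L}$ for the kernel $L=K^2-\kappa K$, whose integral is zero. So $E\int|D_n|\to0$ by (5) and Lemma 2.

Let $A_n$ be the set of points within $ah$ of an endpoint of one of the intervals in $(\mathcal F_0)$. It has measure $O(h)$, so by Lemma 2 it contributes $O_p(h)$ to the right side of (7). For $t\notin A_n$,

$$|ED_n(t)|=\Big|\int L(x)\{f(t-hx)-f(t)\}\,dx\Big|\le Ch .$$

Adding variance and squared mean gives

$$E\int_{A_n^c}D_n^2\le C\delta^2+Ch\,E\int|D_n|=o(h).$$

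Since $\int g_n^p=O_p(1)$, the Cauchy-Schwarz inequality shows that the right side of (7) is $o_p(h^{1/2})$.

*Step 3: $\Delta_n=o_p(h^{1/2})$.*

Raising (4) to the fourth power and integrating over $|t-t'|\le2ah$ gives $h\sup|f_n|^4\le C\int g_n^4=O_p(1)$. As $\zeta_n=O_p(h^{1/2})$, it follows that $\sup|\zeta_nf_n|\to^p0$.

By convexity, the difference quotient

$$\varphi_x(y)=(|y+x|^p-|y|^p)/x$$

is nondecreasing in $x\ne0$. The integrand of $\Delta_n$ is $-\zeta_n\varphi_x(Y_n)f_n^2$ with $x=-\zeta_nf_n$, and it is zero where $x=0$. Fix $0<\eta<1$. With probability tending to one, $\sup|\zeta_nf_n|\le\eta$, and then

$$|\Delta_n|\le|\zeta_n|\,\max_\pm\Big|\int\varphi_{\pm\eta}(Y_n)f_n^2\Big| .$$

By Lemma 3(iii), the two integrals converge in probability to

$$\lambda(\pm\eta)=\int E\varphi_{\pm\eta}(\gamma(t)N)\,f^2(t)\,dt .$$

Now $|\varphi_{\pm\eta}(y)|\le p(1+|y|)^{p-1}$. As $\eta\to0$, $\varphi_{\pm\eta}(y)$ tends for $y\ne0$ to the odd function $p|y|^{p-1}\operatorname{sgn}y$. Since $N$ is symmetric and $\gamma>0$ wherever $f>0$, dominated convergence gives $\lambda(\pm\eta)\to0$. Because $\eta$ is arbitrary and $\zeta_n=O_p(h^{1/2})$, the claim follows.

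Finally, (5) and Lemma 2, applied to $f_n^{p+2}$, give $\hat\sigma^2\to^p\sigma^2>0$. By (6) and the three steps,

$$Z_n=\sigma^{-1}h^{-1/2}(T_n-E^*T_n)+\rho_n,\qquad \rho_n\to^p0 .$$

Markov's inequality gives $P^*\{|\rho_n|>\eta\}\to^p0$ for every $\eta>0$. Step 1 and the continuity of $\Phi$ now yield the conditional statement. Taking expectations yields $Z_n\to^dN(0,1)$. $\square$

## Discussion

The individual tools are classical. Lemma 1(i) is a case of the Marcinkiewicz-Zygmund inequality. Estimates like Lemma 1(ii) go back to von Bahr (1965). Its proof here is the method of Stein (1972), which Barbour (1986) applied to test functions of polynomial growth. The use of Fatou's lemma in Lemma 2 follows Pratt (1960).

Step 1 uses the blocks of Bernstein (1927), which Csörgő and Horváth (1988) applied to their Gaussian process. The variance calculation in Lemma 3 parallels that of Giné et al. (2003) for the Poissonized estimator; see also Zaitsev (2014). For $p=2$, Härdle and Mammen (1993) already exploited the conditional independence of wild bootstrap variables in regression. What we add is the observation that (2) and the convexity bound of Step 3 let these tools act on the bootstrap statistic itself, for every $p\ge1$.

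Theorem 2 is a statement about the bootstrap statistic alone. Suppose that the central limit theorem of Csörgő and Horváth (1988) for $I_n(p)$ also applies, which requires $nh_n^4\to0$ among other conditions. Then Theorem 2 shows that the conditional law of $Z_n$ consistently estimates the law of the standardized $I_n(p)$. We make no claim about $I_n(p)$ for other bandwidths, or about multinomial weights, for which (2) fails.
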